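# Depth Bounds but Does Not Determine the Crash Exponent of Q-Value Divergence in Offline RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline Q-learning with a ReLU network can reach infinite values at a finite time $T$. Yue et al. (2023) derived the growth law $(T-t)^{-L/(2L-2)}$ for depth $L$ and used it to forecast the crash. Their derivation assumes that the neural tangent kernel (NTK) settles in direction and that biases are negligible. We ask which exponents the training dynamics can actually produce, and show that the finite ones fill exactly the interval $[L/(2L-2),\infty)$. The left endpoint is a lower bound for every dataset, width and initialization. Larger exponents arise in two ways. First, on one dataset of four transitions, a depth-$L$ network can obey the law of any smaller depth, although its NTK settles and the terminal kernel has no unstable mode. Second, three neurons can take turns dominating the network. The Q-values then surge and collapse infinitely often before $T$, the NTK never settles, and the peaks follow any prescribed larger exponent. Both behaviors survive all small perturbations of the data and the initialization.

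## 1 Introduction

Off-policy bootstrapping with function approximation can diverge [2, 3]. Linear value functions diverge at most exponentially. In a neural network, growing weights also accelerate learning, and Yue et al. [1] showed that this feedback can end in a finite-time *crash*. They introduced the Self-Excite Eigenvalue Measure (SEEM) to detect divergence. They also obtained a crash exponent that depends only on the number of layers, and observed it in experiments with two and three layers.

Their analysis starts after a *critical point*, beyond which the greedy policy and the direction of the NTK stop changing. They conjectured that every run reaches such a state. This leads to our question: ***which crash exponents can a Q-network of a given depth have?*** It has two parts.

**Does a critical point fix the exponent?** A kernel that has settled in direction describes the fastest modes of training. The mode that drives the divergence could be much slower, and disappear when the kernel is normalized.

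**What happens without a critical point?** Q-value iteration is not a gradient method, so its normalized parameters may keep moving. A hyperbolic limit cycle would leave the exponent unchanged [12]. Changing the exponent requires another mechanism, and that mechanism matters only if it survives perturbation.

We answer both parts for the full nonlinear dynamics, with all weights and biases trained.

- **Lower bound.** Every crash has exponent at least $L/(2L-2)$.
- **Steady divergence.** With a critical point, the exponent can be $k/(2k-2)$ for any $2\le k<L$, or the growth can be merely exponential. The terminal SEEM is zero in all these runs.
- **Oscillating divergence.** Without a critical point, every exponent in $[L/(2L-2),\infty)$ occurs, at every depth and every discount factor.

## 2 Preliminaries

**Notation.** States lie in $\mathbb R^{d_S}$ and actions in a compact set $A\subset\mathbb R^{d_A}$. The discount is $\gamma\in(0,1)$ and the dataset is $D=\{(s_i,a_i,s_i',r_i)\}_{i=1}^M$. We write $x=(s,a,1)$, so that $W_1$ includes the first bias. The network has $L\ge2$ layers:
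$$z_1=W_1x,\qquad z_\ell=W_\ell\,\sigma(z_{\ell-1})+b_\ell,\qquad f_\theta(x)=z_L,\qquad \sigma(z)=\max(z,0).$$
As in [1], the learning rate is infinitesimal and there is no target network. Q-value iteration becomes
$$\dot\theta=\sum_i\delta_i\nabla_\theta f_\theta(x_i),\qquad \delta_i=r_i+\gamma\max_{a\in A}f_\theta(s_i',a)-f_\theta(x_i).\tag{1}$$
At a kink we allow any convex combination of backpropagated gradients with $\sigma'(0)\in[0,1]$. Solutions of this differential inclusion exist, continue while they are bounded, and include the small-step limits of the discrete iteration [15]. A *run* is a maximal solution. Our results hold for every run from the stated initial conditions.

**Crash exponents.** A run *crashes* if its interval of existence is $[0,T)$ with $T<\infty$. Let $q(t)$ be the largest absolute value among the numbers $f_\theta(x_i)$ and $\max_af_\theta(s_i',a)$. Define
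$$\beta^+=\limsup_{t\to T}\frac{\log q(t)}{-\log(T-t)},\qquad \beta_k=\frac{k}{2k-2},$$
and define $\beta^-$ using the lower limit. We call $\beta^+$ the *crash exponent*. The notation $u\asymp v$ means that $u/v$ stays between positive constants.

**NTK and SEEM.** The NTK is $G_\theta(x,x')=\langle\nabla f_\theta(x),\nabla f_\theta(x')\rangle$. We evaluate it on a large bounded set of inputs, fixed before the initialization is chosen. A run has a *critical point* if two conditions hold:

- its greedy next inputs converge to some $X^*$;
- a positive scalar multiple of $G_{\theta(t)}$ converges, away from limiting kinks, to a nonzero kernel $\bar G$.

The *terminal SEEM* is the largest real part of an eigenvalue of $\gamma\bar G(X^*,X)-\bar G(X,X)$, where $X$ lists the data inputs. Theorem 3 of [1] predicts divergence exactly when this number is positive, with $\|\delta\|=O((T-t)^{-\beta_L})$.

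A *neighborhood* of $(D,\theta_0)$ allows every state, action, next state, reward, weight and bias to vary independently.

## 3 Theoretical Analysis

We state the results here and prove them in Appendix B. The first needs no assumption on the run.

**Theorem 1.** *Every crash satisfies $\limsup_{t\to T}(T-t)^{\beta_L}q(t)>0$. In particular, $\beta^+\ge\beta_L$.*

### 3.1 Steady Divergence and Effective Depth

**Theorem 2.** *Take a scalar state, a single action, any $\gamma\in(0,1)$, any $L\ge2$ and any widths. There is a dataset $D^\circ$ of four transitions with the following property. For each $k\in\{1,\dots,L-1\}$, there is a $\theta^\circ$ such that every run from a neighborhood of $(D^\circ,\theta^\circ)$ satisfies:*

1. *The direction $\theta/\|\theta\|$ converges, a critical point exists, and the terminal SEEM is $0$.*
2. *If $k\ge2$, the run crashes with $q\asymp\|\delta\|\asymp(T-t)^{-\beta_k}$.*
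3. *If $k=1$, the run exists for all time and $t^{-1}\log q(t)$ has a positive finite limit.*

The top $k$ layers amplify one bias and behave like a network of depth $k$. The lower layers learn much faster. They keep the Q-function in a shape whose total TD error is positive, and this error pushes the bias upward. The terminal kernel sees only the lower layers, whose dynamics is stable.

### 3.2 Oscillating Divergence and the Full Range of Exponents

**Theorem 3.** *Let $d_S\ge4$, let $A$ have nonempty interior, and take any $\gamma\in(0,1)$ and $L\ge2$. Let the first hidden layer have at least four units, with all other widths arbitrary. For every $\kappa\ge1$, there are a pair $(D^\circ,\theta^\circ)$ and a continuous function $\kappa(D)\ge1$, with $\kappa(D^\circ)=\kappa$, such that every run from a neighborhood of this pair satisfies:*

1. *It crashes, with $q\asymp\|\delta\|\asymp\|\theta\|^L$ and*
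$$\beta^-=\beta_L,\qquad\beta^+=\kappa(D)\,\beta_L.$$
2. *Neither $\theta/\|\theta\|$ nor the direction of the NTK converges.*
3. *If $\kappa(D)>1$, there are times $t_n<t_n'$ tending to $T$ with $q(t_n')=q(t_n)^{1/\kappa(D)+o(1)}$.*

**Corollary 4.** *For every architecture, action set and discount in Theorem 3, the set of finite crash exponents is exactly $[\beta_L,\infty)$.*

The dataset makes three neurons compete cyclically. In a rescaled time, each one dominates about twice as long as its predecessor. Two of them inflate the network, and for $\kappa>1$ the third shrinks it. Large networks evolve quickly, so the actual time remaining is set by the lowest future trough. The peak before that trough can be any prescribed power of it.

### 3.3 Discussions

**Why the oscillation is robust.** Negative TD errors hold each neuron's direction at an intersection of ReLU kinks, so that only its size can change. Perturbing the data moves this intersection without destroying it. The sizes evolve multiplicatively, which preserves the cyclic competition.

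**Forecasting the crash.** The forecast in [1] extrapolates $q^{-1/\beta_L}$ linearly to zero. In the crashes of Theorem 2, this quantity vanishes to order $\beta_k/\beta_L>1$. In Theorem 3 with $\kappa>1$, it rebounds infinitely often, by unbounded factors.

**Relation to the SEEM analysis.** Our results do not conflict with the measurements in [1]. They show that both hypotheses behind its growth law are substantive. By Theorem 2, negligible biases (assumed in its Lemma 1) do not follow from a critical point, and without them the terminal eigenvalue criterion also fails. By Theorem 3, a critical point can fail to exist on an open set, even when biases are negligible.

## 4 Conclusion and Limitations

Depth determines the least possible crash exponent, and every larger finite exponent is attainable. Our examples are constructed and start from large weights. Their neighborhoods have positive probability under a nondegenerate Gaussian initialization, but we make no claim that they are common in practice.

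The asymptotics concern the flow (1). A fixed learning rate follows that flow only up to a finite scale. We do not treat Adam or target networks. It remains open whether $\beta_2,\dots,\beta_L$ are the only exponents that occur robustly with a critical point.

## A Related Works

**Value divergence with neural networks.** The closest work is [1]. Achiam et al. [4] related divergence to the NTK through a linearized update. Qiao et al. [5] obtained a spectral criterion for Adam, assuming a terminal phase with frozen Jacobians. Brandfonbrener and Bruna [6] used homogeneity to bound on-policy TD learning. The spiral of Tsitsiklis and Van Roy [3] is an early oscillating divergence, for a specially designed approximator.

**Homogeneous networks.** Directional convergence is known for gradient flows in classification [8], and for blow-up of correlation maximization in sufficiently smooth homogeneous networks [9]. Theorem 3 shows that it fails for (1). We use the conservation law of [7]. The concentration of ReLU neurons on finitely many directions, including kinks, appears in [10].

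**Blow-up of differential equations.** Our change of time is standard [11]. Hyperbolic equilibria and cycles at infinity give the rate suggested by scaling, while nonhyperbolic ones can give other rates [12]. Cyclic competition with lengthening episodes is due to May and Leonard [13], and its nonconvergent time averages are studied in [14]. Our contribution is to realize this mechanism robustly inside Q-value iteration and to compute the resulting exponents.

## B Proof of Main Theorems

Notation is local to each subsection. Differential relations hold almost everywhere.

**Lemma 1** (balance, after [7]). *For each hidden unit, the squared norm of its incoming weights and bias, minus the squared norm of its outgoing weights, is constant along a run.*

*Proof.* Let $z_i$ be its preactivation at $x_i$, and let $g_i$ be the signal backpropagated to its output. Since $z\sigma'(z)=\sigma(z)$ for every choice of $\sigma'(0)$, both squared norms have derivative $2\sum_i\delta_ig_i\sigma(z_i)$. Convex combinations preserve the equality. ∎

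**Extra units.** Give an extra first-layer unit a sufficiently negative bias. Give an extra higher unit negative incoming weights and a negative bias. These units are inactive on all inputs under consideration, so their weights stay fixed and they contribute nothing to $f_\theta$ or $G_\theta$. The conditions are open. It therefore suffices to prove Theorem 2 for hidden widths $(1,\dots,1)$ and Theorem 3 for hidden widths $(4,1,\dots,1)$.

### B.1 Proof of Theorem 1

Put $\rho=1+\|\theta\|$. Equation (1) gives $|\dot\rho|\le C\rho^{2L-1}$, so $\rho^{-(2L-2)}$ is Lipschitz. Since $\rho$ is unbounded as $t\to T$,
$$\rho^2\ge c\,(T-t)^{-1/(L-1)}.\tag{2}$$
Let $n_\ell$ be the squared norm of layer $\ell$, including its bias. Lemma 1 gives $n_\ell\le n_{\ell+1}+C$. Also $\dot n_L=2\sum_i\delta_if_\theta(x_i)\le C(1+q)^2$. Hence
$$\rho(t)^2\le C+C\int_0^t(1+q)^2.$$
We have $2\beta_L=1+1/(L-1)$. Thus $q=o((T-t)^{-\beta_L})$ would imply $\rho^2=o((T-t)^{-1/(L-1)})$, contradicting (2). ∎

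### B.2 Proof of Theorem 2

**Step 1: the dataset.** Here $x=(s,1)$. Let $\varphi(s)=1+L\sigma(s-1)$. The dataset $D^\circ$ has zero rewards and transitions
$$2\to s_1',\qquad3\to s_2',\qquad3\to0,\qquad0\to s_4',$$
where $s_1',s_2',s_4'>1$ are determined by
$$\gamma\varphi(s_1')=\varphi(2),\qquad\gamma\varphi(s_2')=2\varphi(3)-\gamma,\qquad\gamma\varphi(s_4')=2.$$
For $D$ near $D^\circ$, call the states near $0$ *low* and the others *high*. Put $\tilde x=0$ at low states and $\tilde x=x$ at high states. Let
$$\xi_i=\gamma\tilde x_i'-\tilde x_i,\qquad H=\sum_i\tilde x_i\xi_i^\top,\qquad\alpha=1-\gamma.$$
At $D^\circ$,
$$\xi_1=(-\alpha+\alpha/L,\,-\alpha),\qquad\xi_2+\xi_3=(-1-\alpha+2\alpha/L,\,-1-\alpha),$$
so $\det H=\gamma\alpha/L>0$. For nearby $D$, define
$$v=\alpha H^{-1}\sum_i\tilde x_i,\qquad\hat v=\frac v{|v|},\qquad\lambda=\sum_i(\xi_i\cdot v-\alpha).$$
Put $n=L-k$ and $K=I+n\hat v\hat v^\top$. At $D^\circ$ we get $v=L(1,-1)$, $\lambda=1$, $\det(HK)>0$ and
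$$\operatorname{tr}(HK)=-4-7\alpha+\frac{8\alpha}L+\frac{5n\alpha}{2L}<0.$$
Both eigenvalues of $HK$ therefore have negative real part. By Lyapunov's theorem, there is an inner product with $\langle HKy,y\rangle_*\le-c\|y\|_*^2$, uniformly for $D$ near $D^\circ$.

**Step 2: a trapping region.** Write $z_1=w\cdot x$ and $z_\ell=c_\ell\sigma(z_{\ell-1})+b_\ell$. Put $\rho=|w|$, $b=b_{n+1}$ and $\Pi=c_{n+2}\cdots c_L$. Empty products equal $1$. Define
$$F=\sum_{\ell=n+1}^Lb_\ell c_{\ell+1}\cdots c_L,\qquad V=c_2\cdots c_L\,w+\binom01\sum_{\ell=2}^nb_\ell c_{\ell+1}\cdots c_L,$$
$$g=H(V-Fv)+\sum_ir_i\tilde x_i,\qquad Z=\frac{\rho^{2n}g}F,\qquad Z^*=\frac{\lambda v}{n+1}.$$
Choose $\zeta>0$ so that $\|Z-Z^*\|_*\le\zeta$ implies $Z\cdot\hat v>0$ and $Z_2<0$. For large $\rho_0$, consider the region given by

- (i) $c_\ell>0$ for all $\ell$, and $b>\rho>\rho_0/2$;
- (ii) $b_2,\dots,b_n<0$, and $\sum_{\ell\ne n+1}|b_\ell|<\sqrt\rho$;
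- (iii) $\|Z-Z^*\|_*<\zeta$.

We will also keep the constants of Lemma 1 bounded independently of $\rho_0$. Below, $o(1)$ is uniform over this region as $\rho\to\infty$.

To choose $\theta^\circ$, set $c_2=\dots=c_{n+1}=\rho_0$, $b_2=\dots=b_n=-1$ and $b=\rho_0^{n+1}/|v|$. For $\ell\ge n+2$, set $c_\ell=(b^2+\rho_0^2)^{1/2}$ and $b_\ell=0$. Solve the affine equation $g=F\rho_0^{-2n}Z^*$ for $w$. This gives $w=\rho_0\hat v+O(1/\rho_0)$. Thus (i)–(iii) hold and the constants of Lemma 1 are $O(1)$. The same is true on a neighborhood of $(D^\circ,\theta^\circ)$.

Inside the region, Lemma 1 gives $c_\ell=\rho+O(1)$ for $\ell\le n+1$. For $\ell\ge n+2$, it gives $b^2\le c_\ell^2\le b^2+O(\rho^2)$. Therefore
$$F=\Pi b(1+o(1)),\qquad V=\Pi\rho^{n+1}(w/\rho+o(1)).$$
Condition (iii) gives $V=F(v+o(1))$. Comparing these expressions,
$$w/\rho=\hat v+o(1),\qquad b\asymp\rho^{n+1},\qquad c_\ell=b(1+o(1))\quad(\ell\ge n+2).\tag{3}$$
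By (3) and (ii), all units are strictly active at high states. At low states, units $1,\dots,n$ are strictly inactive and any higher units are strictly active. Hence $f_\theta=F+V\cdot\tilde x$ at every state and next state. It follows that
$$\sum_i\delta_i\tilde x_i=g,\qquad e:=\sum_i\delta_i=\lambda F(1+o(1)),\qquad\dot\theta=(\partial_\theta V)^\top g+e\nabla_\theta F.\tag{4}$$

**Step 3: the region is invariant.** The lower parameters $w,c_2,\dots,c_{n+1},b_2,\dots,b_n$ do not enter $F$. For these parameters,
$$\partial_wV=\Pi\rho^n(1+o(1))I,\qquad\partial_{c_\ell}V=\Pi\rho^n(\hat v+o(1)),\qquad\partial_{b_\ell}V=O(\Pi\rho^{n-1}).\tag{5}$$
Their contribution to $\dot V$ is $\Pi^2\rho^{2n}(K+o(1))g$.

Each of the $k$ parameters $b,c_{n+2},\dots,c_L$ has $\partial F=\Pi(1+o(1))$. The last $k-1$ of them have $\partial V=\Pi(v+o(1))$, while $\partial_bV=0$. Since $g=o(F)$, all $k$ move at speed $\lambda\Pi F(1+o(1))$. The remaining biases have $\partial V=0$ and $\partial F=O(\Pi/b)$. Summing the contributions,
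$$\dot F=k\lambda\Pi^2F(1+o(1)),\qquad\dot V=\Pi^2F\big(KZ+(k-1)\lambda v+o(1)\big).\tag{6}$$
Equations (3)–(5) also give
$$\dot\rho/\rho=\Pi F\rho^{-n-1}(Z\cdot\hat v+o(1))\asymp\Pi^2.$$
Now use $\dot g=H(\dot V-v\dot F)$ and $KZ^*=\lambda v$ to obtain
$$\dot Z=\Pi^2\rho^{2n}\big(HK(Z-Z^*)+o(1)\big).$$
For large $\rho_0$, this points strictly inward on the boundary of (iii).

The biases $b_2,\dots,b_n$ decrease because $g_2<0$. Every bias $b_\ell$ other than $b$ has speed $O(\Pi^2)=O(\dot\rho/\rho)$, so it stays $O(\log\rho)$. This preserves (ii). Condition (i) persists by (3), Lemma 1 and $\dot\rho>0$.

**Step 4: growth and terminal kernel.** By (3), $F=b^k(1+o(1))$ and $\Pi=b^{k-1}(1+o(1))$. Equation (6) becomes
$$\dot F=k\lambda F^{3-2/k}(1+o(1)).$$
The parameters are bounded whenever $F$ is, so $F\to\infty$ along the run. For $k\ge2$, integration gives $T<\infty$ and
$$F\sim\big((2k-2)\lambda(T-t)\big)^{-\beta_k}.$$
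For $k=1$, it gives global existence and $\log F\sim\lambda t$. By (4), $q\asymp\|\delta\|\asymp F$. By (3), $\theta/\|\theta\|$ converges.

Extend the notation by $\tilde x=x\,\mathbf 1[v\cdot x>0]$. Away from $v\cdot x=0$, the derivative estimates in Step 3 give
$$G_\theta(x,x')/(\Pi^2\rho^{2n})\longrightarrow\tilde x^\top K\tilde x'.$$
There is only one action, so a critical point exists. The terminal matrix has entries $\xi_i^\top K\tilde x_j$. Its eigenvalues are those of $HK$ together with two zeros, so the terminal SEEM is $0$. ∎

### B.3 Proof of Theorem 3

Number the first-layer units $0,1,2,3$, and treat the indices $1,2,3$ cyclically. Unit $0$ will track the total size of the others, so that no unit ever dominates alone. For $m\in\mathbb R_{\ge0}^4$, put $S=m_1+m_2+m_3$ and
$$\Phi_0^\circ(m)=20\kappa(S-m_0),\qquad\Phi_j^\circ(m)=m_{j-1}-2m_{j+1}+\sum_{l=1}^3\lambda_lm_l\quad(j=1,2,3),$$
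where $(\lambda_1,\lambda_2,\lambda_3)=(4-4\kappa,\,2,\,8\kappa-2)$. Note that $|\Phi_j^\circ|\le8\kappa S$ for $j\ge1$.

Write $s^0,\dots,s^3$ for the first four state coordinates and $e_0,\dots,e_3$ for the corresponding coordinate vectors. For a transition, define
$$\Delta_i^\circ(m)=\sum_{l=0}^3m_l\big(\gamma\sigma(s_i'^{\,l})-\sigma(s_i^l)\big).$$
Let $\chi_{ij}$ be $0$, $\frac12$ or $1$ according as $s_i^j$ is negative, zero or positive.

**Lemma 2.** *There is a dataset $D^\circ$, with zero rewards and actions in the interior of $A$, such that:*

- *(a) Every state and next state has at least three positive entries among its first four.*
- *(b) For each $j$, the inputs indexed by $I_j=\{i:s_i^j=0\}$ form a basis of $e_j^\perp$. For some $c>0$, they satisfy $\Delta_i^\circ(m)\le-c\sum_{l\ne j}m_l$.*
- *(c) For every $j$ and $m$, we have $\sum_i\Delta_i^\circ(m)\chi_{ij}x_i=\Phi_j^\circ(m)e_j$.*

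*Proof.* Consider inputs with $s^j=0$, the other three distinguished coordinates positive, and an interior action. They span $e_j^\perp$. Choose a basis among them, and give each the next state $s/(2\gamma)$. Then $\Delta_i^\circ=-\frac12\sum_{l\ne j}m_ls_i^l$, which gives (b).

The error in (c) is linear in $m$. Collect its coefficient of $m_l$, over all $j$, into an element of $\mathbb R^4\otimes\mathbb R^{d_S+d_A+1}$. We cancel these four tensors separately.

Take an input $x$ with an interior action and $s^l>0$. Require its four distinguished coordinates to be nonzero, with at most one negative. Give it the next state $(s+ze_l)/\gamma$, where $|z|<s^l$. Then $\Delta^\circ=zm_l$. This adds $z\,\chi\otimes x$ to the $l$-th tensor and leaves the others unchanged.

The available patterns $\chi$ are $\mathbf 1$ and $\mathbf 1-e_j$ for $j\ne l$, which form a basis of $\mathbb R^4$. The inputs with any one pattern span $\mathbb R^{d_S+d_A+1}$. Hence the tensors $\chi\otimes x$ span the whole space. Repeating a transition produces any real coefficient while keeping $|z|$ small. Finitely many transitions therefore cancel the error, and they preserve (a) and (b). ∎

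**Step 1: reduction to the sizes of the neurons.** Let $D$ be near $D^\circ$, keeping the sets $I_j$ and numbers $\chi_{ij}$ of $D^\circ$. Let $\omega_j$ be the unit vector near $e_j$ that is orthogonal to $\{x_i:i\in I_j\}$. Define
$$\Delta_i(m)=\gamma\max_a\sum_lm_l\sigma\big(\omega_l\cdot(s_i',a,1)\big)-\sum_lm_l\sigma(\omega_l\cdot x_i),\qquad\Phi_j(m)=\sum_i\Delta_i(m)\sigma(\omega_j\cdot x_i).$$
These functions are positively homogeneous, and (c) gives $\Phi=\Phi^\circ$ at $D^\circ$. Each $\Delta_i-\Delta_i^\circ$ is a maximum of linear forms whose norms tend to zero as $D\to D^\circ$.

Fix a small $\varepsilon>0$. Restrict $D$ so that $|D-D^\circ|$, each $|\omega_j-e_j|$, and the Lipschitz constants of $\Delta-\Delta^\circ$ and $\Phi-\Phi^\circ$ are at most $\varepsilon/100$. Constants below depend only on $D^\circ,A,\gamma,\kappa,L$.

Write
$$z_2=\sum_j\alpha_j\sigma(w_j\cdot x)+b_2,\qquad z_\ell=c_\ell\sigma(z_{\ell-1})+b_\ell\quad(\ell\ge3).$$
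Put $\Pi=c_3\cdots c_L$, $m_j=\alpha_j^2$, $y_j=\log m_j$ and $p=m/S$. Let $w_j^\perp$ be the part of $w_j$ orthogonal to $\omega_j$, and set
$$\psi_j=\frac{|w_j^\perp|}{\alpha_j},\qquad E=\sum_j\psi_j+\frac{1+\sum_{\ell\ge2}b_\ell^2}{\min_jm_j}.$$
Let $\mathcal R$ be the region where all $\alpha_j$, $c_\ell$ and $w_j\cdot\omega_j$ are positive, $\frac12<p_0<2$, and $E<\varepsilon$.

For large $N_1$, choose $\theta^\circ\in\mathcal R$ with $w_j=\alpha_je_j$, zero biases, zero constants in Lemma 1, and
$$p_0=1,\qquad y_1=4\kappa N_1,\qquad y_2=y_1-N_1,\qquad y_3=y_1-\tfrac12.$$
Nearby initializations have constants in $[-1,1]$, $\sum_j\psi_j\le\varepsilon/4$, and $y_1-y_3\in[0,1]$.

In $\mathcal R$, Lemma 1 gives $w_j/\alpha_j=\omega_j+O(E)$ and $c_\ell\asymp\sqrt S$. In particular, the positivity conditions cannot be the first to fail. By (a), $z_2\asymp S$ at all data inputs and all $(s_i',a,1)$, so every higher unit is active there. Consequently
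$$\delta_i=\Pi S\big(\Delta_i(p)+O(E)\big).$$
Together with (b), this yields
$$q\asymp\|\delta\|\asymp\Pi S\asymp S^{L/2}\asymp\|\theta\|^L.\tag{7}$$
Change time by $d\tau=2\Pi^2S\,dt$, and use primes for $\tau$-derivatives. Equation (1) gives
$$y_j'=\Phi_j(p)+O(E),\qquad b_\ell'=O(1).\tag{8}$$

**Step 2: the directions stay pinned.** For $i\notin I_j$, the gate $\sigma'_{ij}$ of unit $j$ at $x_i$ equals $\chi_{ij}$. For $i\in I_j$, we have $w_j\cdot x_i=w_j^\perp\cdot x_i$. Every admissible gate therefore satisfies
$$\sigma'_{ij}\,w_j^\perp\cdot x_i=\tfrac12w_j^\perp\cdot x_i+\tfrac12|w_j^\perp\cdot x_i|.$$
It follows that
$$w_j^\perp\cdot\dot w_j=\Pi\alpha_j\Big(w_j^\perp\cdot\sum_i\delta_i\chi_{ij}x_i+\frac12\sum_{i\in I_j}\delta_i|w_j^\perp\cdot x_i|\Big).$$
By (c), the first term in parentheses is $O(\varepsilon\Pi S|w_j^\perp|)$. By (b) and $\sum_{l\ne j}m_l\ge S/2$, the second is at most $-c\Pi S|w_j^\perp|$.

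Since $\alpha_j'/\alpha_j=O(1)$ and $\psi_j<\varepsilon$, we obtain $\psi_j'\le-c_1<0$ whenever $\psi_j>0$, provided $\varepsilon$ is small. Thus each $\psi_j$ is nonincreasing, and $\int\psi_j\,d\tau=O(1)$.

**Step 3: unit 0 tracks the leader.** By (8),
$$(\log p_0)'=\Gamma(p)+O(E),\qquad\Gamma=\Phi_0-\sum_{j=1}^3p_j\Phi_j.$$
This derivative is positive at $p_0=\frac12$ and negative at $p_0=2$. Hence the run can leave $\mathcal R$ only through $E=\varepsilon$.

For $j\in\{1,2,3\}$, let $p^{(j)}(h)$ have coordinate $0$ equal to $h$, coordinate $j$ equal to $1$, and the other two equal to zero. On $[\frac12,2]$, the function $\Gamma(p^{(j)}(h))$ differs from $20\kappa(1-h)-\lambda_j$ by $O(\varepsilon)$ in Lipschitz norm. It has a unique zero $h_j$, and
$$|p_0-h_j|'\le-|p_0-h_j|+C(1-p_j+E).$$
Put $B_{ij}=\Phi_i(p^{(j)}(h_j))$. Integrating this inequality and (8), we obtain, while the run stays in $\mathcal R$,
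$$\big|y_i(\tau)-y_i(\bar\tau)-B_{ij}(\tau-\bar\tau)\big|\le C+C\int_{\bar\tau}^\tau(1-p_j+E).\tag{9}$$
Define the growth, gain and loss rates
$$\Lambda_j=B_{jj},\qquad g_j=B_{j+1,j}-B_{jj},\qquad l_j=B_{jj}-B_{j-1,j}.$$
They depend continuously on $D$. They equal $(\lambda_j,1,2)$ at $D^\circ$ and stay within $O(\varepsilon)$ of those values.

**Step 4: one episode.** Put $P=y_j-y_{j-1}$ and $N=y_j-y_{j+1}$. An episode of type $j$ starts at a time $\tau_n$ with $P\in[0,1]$ and $N=N_n$ large. It ends when $N$ first reaches $0$. By (8),
$$P'=p_{j-1}+2p_j-3p_{j+1}+O(\varepsilon),\qquad N'=3p_{j-1}-p_j-2p_{j+1}+O(\varepsilon).$$
Since $p_{j+1}\le e^{-N}$ and $p_{j-1}\le e^{-P}$, we have
$$|P'|,|N'|\le4,\qquad N\ge3\ \Rightarrow\ P'\ge\tfrac12,\qquad P\ge3\ \Rightarrow\ N'\le-\tfrac12.$$
Thus $P$ reaches $3$ within six time units, after which $N$ decreases. When $N$ first reaches $3$, we have $P\ge(N_n-3)/8$. For large $N_n$, the value of $P$ cannot return to $3$ during the at most six time units that remain.

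The episode therefore lasts at most $3N_n$, and
$$\int(1-p_j)\le\int(e^{-P}+e^{-N})\le16.\tag{10}$$
These bounds also hold on any initial part of the episode spent in $\mathcal R$.

**Step 5: infinitely many episodes.** Episode $n$ will have type $j\equiv n\pmod3$. Put $Y_n=y_j(\tau_n)$ and $R_n=Y_n/N_n$. The numbers
$$(\eta_1,\eta_2,\eta_3)=(4\kappa,2,2)$$
satisfy $\eta_{j+1}=(\eta_j+\lambda_j)/2$. We prove inductively that episode $n$ starts in $\mathcal R$, with $|R_n-\eta_j|\le\frac14$ and, for $n>1$, with $N_n\ge\frac32N_{n-1}$. This holds for $n=1$.

During episode $n$ we have $\tau\le9N_n$, so $b_\ell=O(N_n)$ by (8). As long as $\min(y_1,y_2,y_3)\ge N_n/2$, the second term of $E$ is $O(N_n^2e^{-N_n/2})$. For large $N_1$, Step 2 then gives $E<\varepsilon/2$ and $\int E=O(1)$ over the episode.

By (9) and (10), $(y_1,y_2,y_3)$ follows a straight line up to $O(1)$. Since $N\ge0$, it does so for a time at most $N_n/g_j+O(1)$. At the start of this line, the smallest coordinate is $Y_n-N_n\ge\frac34N_n$. After time $N_n/g_j$, it is
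$$\big(R_n+\lambda_j-2+O(\varepsilon)\big)N_n+O(1)\ge N_n.$$
The bound $\min(y_1,y_2,y_3)\ge N_n/2$ thus holds strictly throughout, and the episode finishes inside $\mathcal R$.

An episode of type $j+1$ then starts, with
$$N_{n+1}=\frac{l_j}{g_j}N_n+O(1),\qquad Y_{n+1}=Y_n+\frac{\Lambda_j}{g_j}N_n+O(1).$$
Dividing,
$$R_{n+1}=\frac{g_jR_n+\Lambda_j}{l_j}+O(1/N_n).$$
These affine maps have slope $\frac12+O(\varepsilon)$, which closes the induction. Contraction also shows that $R_n$ approaches their unique three-periodic orbit $\eta_j(D)$. This orbit is continuous in $D$ and equals $\eta_j$ at $D^\circ$.

**Step 6: the exponents.** The function $Y=\log S$ is Lipschitz in $\tau$ and satisfies $Y\ge\tau/18$. It lies within $O(1)$ of the piecewise linear interpolation of the points $(\tau_n,Y_n)$. Since $\Pi^2S\asymp S^{L-1}$, the run crashes and
$$T-t\asymp\int_\tau^\infty e^{-(L-1)Y(u)}\,du.$$
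Let $Y_*(\tau)=\min_{u\ge\tau}Y(u)$. The Lipschitz bound makes this integral at least $ce^{-(L-1)Y_*}$. The bound $Y(u)\ge\max(Y_*,u/18)$ makes it at most $C(1+Y_*)e^{-(L-1)Y_*}$. Together with (7),
$$\frac{\log q}{-\log(T-t)}=\big(\beta_L+o(1)\big)\frac Y{Y_*}.$$
Since $Y\to\infty$, it equals $Y_*$ at arbitrarily late times. Hence $\beta^-=\beta_L$.

The interpolation increases during episodes of types $2$ and $3$. Its values at the ends of successive type-$1$ episodes also increase. Therefore
$$\limsup\frac Y{Y_*}=\max\Big\{1,\lim_{n\equiv1\ (3)}\frac{Y_n}{Y_{n+1}}\Big\}=\max\Big\{1,\frac{g_1\,\eta_1(D)}{l_1\,\eta_2(D)}\Big\}=:\kappa(D).$$
This function is continuous and equals $4\kappa/(2\cdot2)=\kappa$ at $D^\circ$, which proves part 1. Taking the endpoints of the type-$1$ episodes proves part 3.

**Step 7: no critical point.** Along the midpoints of type-$j$ episodes, $p_j\to1$. Thus $\theta/\|\theta\|$ does not converge.

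The NTK is $O(\Pi^2S)$ on bounded sets. Its diagonal has exactly this order at inputs whose four distinguished coordinates are positive. Any normalization with a finite nonzero limit must therefore have order $\Pi^2S$.

Take an input $x$ with $s^1=1$ and $s^0=s^2=s^3=-1$. It activates only unit $1$ in the first layer. Along type-$1$ midpoints,
$$G_\theta(x,x)\ge\big(\partial_{\alpha_1}f_\theta(x)\big)^2\ge c\,\Pi^2S.$$
Along type-$2$ midpoints,
$$G_\theta(x,x)=O\Big(\Pi^2\big(1+m_1+\textstyle\sum_\ell b_\ell^2\big)\Big)=o(\Pi^2S).$$
The NTK therefore has no limiting direction, which proves part 2. ∎
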